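# A short proof of finite convergence of an Augmented Lagrangian method for convex quadratic programming

Claude

*Autonomous unpublished manuscript*

Bueno, Haeser and Santos proved finite convergence of an augmented Lagrangian method that penalizes the box constraints of a convex quadratic program. Their result covers linear programs with the first-order multiplier update, when the iterates converge, and strictly convex programs with a hybrid update, when the active constraints are identified. It assumes a regular, strictly complementary solution whose multipliers lie below the safeguard, and subproblems that are eventually solved exactly. We derive both cases from one linear equation, the difference of two stationarity conditions. The proof uses no duality theory, no bound on the penalty parameter and no strict complementarity. We also show that, in the strictly convex case with strict complementarity and a finite safeguard, no assumption of convergence or identification is needed.

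Keywords: Linear programming, Convex quadratic programming, Augmented Lagrangian, Finite convergence

## 1 Introduction

In this paper we give an elementary proof of the finite convergence result of Bueno, Haeser and Santos [6, Theorems 4 and 5]. Their method keeps the linear equality constraints in the subproblems and penalizes the bounds. The result says that, near a regular solution and with exact subproblem solutions, the method reaches that solution after finitely many iterations. For linear programs the iterates are assumed to converge, and for strictly convex programs the active constraints are assumed to be identified.

The proof in [6] treats the two cases separately. For linear programs, it first bounds the penalty parameter by means of the local convergence theory in [5, Chapter 7]. It then identifies the active constraints, recovers the multipliers from their uniqueness, and finally recovers the primal solution. For strictly convex programs, it examines the inner Newton iteration and its line search, and interprets the second-order update as Newton's method for an implicitly defined function of the multipliers.

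Without safeguards, finite termination of the first-order method on linear programs goes back to Polyak and Tretyakov [12] and Bertsekas [2]. The usual modern proof identifies the method with the proximal point algorithm on the dual problem [14]. It then combines the convergence theory of that algorithm with a sharpness property of polyhedral functions; see [13, 11, 9] and [4, Proposition 5.2.1], and see [10] for an inexact version. This route needs no regularity, but it does not cover the second-order update. That update is studied in [7, 3, 15, 17, 8], mainly with regard to local rates. Its exactness on equality-constrained quadratic programs is classical, since the dual function is then quadratic.

Our proof subtracts the stationarity condition of the problem from that of the subproblem. Once the inactive bounds drop out, this gives one linear equation, (7) below. For a linear objective, the equation says that the first-order update is exact. For a strictly convex objective, it displays the solution of the linear system that defines the second-order update, and it shows that the next iterate is optimal. No dual function, polyhedral theory or property of the inner solver is involved, and no result from the literature is used.

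The ingredients have precedents. The use of uniqueness of the multipliers comes from [6, Lemma 6], and the vanishing of inactive multipliers is a standard step in the analysis of safeguarded methods [1, 5]. What we contribute is the observation that these two facts and a subtraction replace the rest of the argument.

Section 2 states the method. Section 3 contains the whole proof of the result of [6]. Section 4, which is not needed for that proof, removes the assumptions on the iterates in two settings. Section 5 has some final remarks.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm. Maxima and inequalities between vectors are componentwise. For an index set $J$, $v_J$ is the corresponding subvector of $v$, and $B_J$ consists of the corresponding rows of a matrix $B$.

## 2 The Augmented Lagrangian method

Let $Q\in\mathbb{R}^{n\times n}$ be symmetric positive semidefinite, let $A\in\mathbb{R}^{m\times n}$, and let $\ell<u$ in $\mathbb{R}^n$. We consider the problem

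$$\text{Minimize } \tfrac12 x^TQx+c^Tx \text{ subject to } Ax=b,\quad g(x):=\begin{pmatrix}\ell-x\\ x-u\end{pmatrix}\le 0. \tag{1}$$

Put $F=\{x\mid Ax=b\}$, and let $B$ be the constant Jacobian of $g$. The multipliers of the lower and upper bounds are stacked in one vector $\mu\in\mathbb{R}^{2n}_+$. For $x\in F$ and $\mu\geq0$, the KKT conditions are

$$Qx+c+A^T\lambda+B^T\mu=0,\qquad g(x)\le0,\qquad \mu^Tg(x)=0. \tag{2}$$

In this notation, Algorithm 1 of [6] with zero stopping tolerance reads as follows.

**Algorithm 1.** Choose $(x^0,\lambda^0,\mu^0)\in F\times\mathbb{R}^m\times\mathbb{R}^{2n}_+$ and set $\rho_0=1$. For $k=0,1,\dots$:

- **Step 1 (stopping criterion):** Stop if $(x^k,\lambda^k,\mu^k)$ satisfies (2).
- **Step 2 (solve subproblem):** Compute an approximate solution $x^{k+1}\in F$, with multiplier $\lambda^{k+1}$, of
$$\text{Minimize } \tfrac12x^TQx+c^Tx+\tfrac{\rho_k}{2}\left\|\max\{0,\,g(x)+\mu^k/\rho_k\}\right\|^2 \text{ subject to } Ax=b.$$
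- **Step 3 (update multipliers):** Compute $\mu^{k+1}$ by one of the rules in Section 2.1.
- **Step 4 (update penalty):** Let $V^{k+1}=\max\{g(x^{k+1}),-\mu^k/\rho_k\}$. If $k\ge 1$ and $\|V^{k+1}\|_\infty>\frac12\|V^k\|_\infty$, set $\rho_{k+1}=10\rho_k$. Otherwise set $\rho_{k+1}=\rho_k$.

Following [6], if the algorithm stops, its last iterate is repeated forever. Define

$$\nu^{k+1}=\max\{0,\ \mu^k+\rho_kg(x^{k+1})\},\qquad \alpha^k(x)=\{i\mid \mu_i^k+\rho_kg_i(x)\ge0\}. \tag{3}$$

We call iteration $k$ *exact* if its subproblem is solved exactly, that is, if

$$Qx^{k+1}+c+A^T\lambda^{k+1}+B^T\nu^{k+1}=0. \tag{4}$$

### 2.1 Lagrange multipliers update

Let $P$ be the projection onto $[0,\mu_{\max}]^{2n}$. We allow $\mu_{\max}=\infty$, which is the case without a safeguard. The *first-order* update is $\mu^{k+1}=P(\nu^{k+1})$.

The *second-order* update applies when $Q$ is positive definite. Let $\alpha=\alpha^k(x^{k+1})$ and $Z_k=\begin{pmatrix}B_\alpha\\ A\end{pmatrix}$. Let $H^k$ be the diagonal matrix whose $j$-th entry is $\rho_k$ if $\alpha$ contains a bound on $x_j$, and $0$ otherwise. One solves

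$$Z_k(Q+H^k)^{-1}Z_k^T\begin{pmatrix}d\\ d'\end{pmatrix}=\begin{pmatrix}g_\alpha(x^{k+1})\\ b-Ax^{k+1}\end{pmatrix}, \tag{5}$$

adds $d$ to $\mu^k_\alpha$, leaves the other components of $\mu^k$ unchanged, and applies $P$.

The *hybrid* rule uses the second-order update when $\alpha^{k-1}(x^{k-1})=\alpha^k(x^k)$ and the matrix in (5) is nonsingular. Otherwise it uses the first-order update.

## 3 Finite Convergence

We begin with the hypothesis that is common to both cases.

**Definition 1.** *Let $(x^*,\lambda^*,\mu^*)$ satisfy (2), with $x^*\in F$ and $\mu^*\ge0$, and put*

$$I=\{i\mid g_i(x^*)=0\},\qquad Z=\begin{pmatrix}B_I\\ A\end{pmatrix}. \tag{6}$$

*The solution $x^*$ is regular if $Z$ has linearly independent rows. It is strictly complementary if $\mu_I^*>0$.*

**Assumption 1.** *The point $x^*$ is a regular solution of (1), and $\mu^*<\mu_{\max}$.*

Suppose that iteration $k$ is exact and that $\nu^{k+1}$ vanishes outside $I$. Since $\mu^*$ also vanishes there, subtracting the first equation of (2) from (4) gives

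$$Q(x^{k+1}-x^*)=Z^T\begin{pmatrix}\mu_I^*-\nu_I^{k+1}\\ \lambda^*-\lambda^{k+1}\end{pmatrix}. \tag{7}$$

Both theorems of this section follow from this equation. We take linear programs first.

**Theorem 1.** *Let $Q=0$ and let Algorithm 1 use the first-order update. Suppose that Assumption 1 holds, that $x^k\to x^*$, and that all sufficiently late iterations are exact. Then the algorithm stops, and $x^k=x^*$ for all large $k$.*

*Proof.* If the algorithm stops, its last iterate equals the limit $x^*$. Suppose that it does not stop.

Let $i\notin I$. There is $\delta>0$ such that $g_i(x^{k+1})\le-\delta$ for large $k$. As $\rho_k\ge1$,

$$0\le\mu_i^{k+1}\le\nu_i^{k+1}\le\max\{0,\ \mu_i^k-\delta\},$$

so $\mu_i^k$ and $\nu_i^k$ are eventually zero.

Thus (7) holds for large $k$. Its left side is zero and $Z^T$ is injective, so $\nu^{k+1}=\mu^*$, and hence $\mu^{k+1}=P(\mu^*)=\mu^*$. For large $k$, the definition of $\nu^{k+1}$ therefore reads

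$$\mu^*=\max\{0,\ \mu^*+\rho_kg(x^{k+1})\}.$$

This says that $g(x^{k+1})\le0$ and $(\mu^*)^Tg(x^{k+1})=0$. Together with (4), it shows that $(x^{k+1},\lambda^{k+1},\mu^{k+1})$ passes the stopping test, a contradiction. □

Theorem 1 contains Theorem 4 of [6], and it does not need the strict complementarity, nondegeneracy and tolerance conditions of Assumptions 1–3 of that paper. If strict complementarity and nondegeneracy ($|I|=n-m$) do hold, the conclusion $x^k=x^*$ does not depend on the stopping convention. Indeed, the last display then gives $Z(x^{k+1}-x^*)=0$, and $Z$ is square and nonsingular.

For strictly convex problems we use (7) once more.

**Lemma 1.** *Let $Q$ be positive definite and let Assumption 1 hold. Suppose that iteration $k$ is exact and that $\alpha^k(x^{k+1})=I$. Then:*

*(a) the matrix in (5) is nonsingular, and the second-order update gives $\mu_I^{k+1}=\mu_I^*$;*

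*(b) if $\mu_I^k=\mu_I^*$, then $x^{k+1}=x^*$.*

*Proof.* Put $e=x^{k+1}-x^*$, so that $Ae=0$ and $g_I(x^{k+1})=B_Ie$. By (3), $\nu^{k+1}$ vanishes outside $I$ and $\nu_I^{k+1}=\mu_I^k+\rho_kB_Ie$. Also $Z_k=Z$, and $H^k=\rho_kB_I^TB_I$ because no variable is at both of its bounds at $x^*$. Hence (7) becomes

$$(Q+H^k)e=Z^Tw,\qquad\text{where } w=\begin{pmatrix}\mu_I^*-\mu_I^k\\ \lambda^*-\lambda^{k+1}\end{pmatrix}. \tag{8}$$

(a) The matrix in (5) is positive definite, since $Z^T$ is injective. The right side of (5) is $Ze$, so by (8) its solution is $w$. Therefore $\mu_I^k+d=\mu_I^*$, which the projection leaves unchanged.

(b) The first block of $w$ and the second block of $Ze$ are zero. Hence $e^T(Q+H^k)e=(Ze)^Tw=0$, and so $e=0$. □

**Assumption 2.** *There is $k_0$ such that $\alpha^k(x^k)=\alpha^k(x^{k+1})=I$ for all $k\ge k_0$.*

**Theorem 2.** *Let $Q$ be positive definite and let Algorithm 1 use the hybrid rule. Suppose that Assumptions 1 and 2 hold and that the iterations $k\ge k_0$ are exact. Then $x^k=x^*$ for all $k\ge k_0+3$.*

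*Proof.* The algorithm can stop only at the unique solution $x^*$, so we need only consider the iterations it performs. By Assumption 2 and Lemma 1(a), each iteration $k\ge k_0+1$ uses the second-order update and yields $\mu_I^{k+1}=\mu_I^*$. By Lemma 1(b), $x^{k+2}=x^*$. □

Assumption 4 of [6] requires $\alpha^k(x^j)=I$ for all $j\ge k\ge k_0$, which implies our Assumption 2. Thus Theorem 2 contains Theorem 5 of [6]. Note that the second-order update does not move the multipliers outside $I$. We therefore claim only $\mu_I^k=\mu_I^*$, rather than the equality of whole vectors stated in [6, Lemma 7]. By Lemma 1(b), this is enough.

## 4 Removing the assumptions on the iterates

Theorems 1 and 2, like their counterparts in [6], assume something about the sequence that the algorithm generates. We now give two settings in which this can be avoided. Both proofs use the following immediate consequences of (3):

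$$\nu^{k+1}=\mu^k+\rho_kV^{k+1},\qquad g(x^{k+1})\le V^{k+1},\qquad g_i(x^{k+1})=V_i^{k+1}\ \text{ if } \nu_i^{k+1}>0. \tag{9}$$

The first result is the classical termination theorem [12, 2] for problem (1). We include a proof to show that this level of generality does not require the proximal theory either. Inequality (10) below is the usual dual ascent estimate, written in primal terms. A related direct argument, based on sign patterns, was given for Bregman iteration in [16].

**Theorem 3.** *Let $Q=0$, let (1) be feasible, and let Algorithm 1 use the first-order update with $\mu_{\max}=\infty$. If all sufficiently late iterations are exact, then the algorithm stops at a solution.*

*Proof.* Suppose that it does not stop. We have $\mu^k=\nu^k$ for $k\geq1$. For all $k$ from some $k_1\ge 1$ on, subtracting two consecutive instances of (4) shows that $B^T(\mu^{k+1}-\mu^k)$ lies in the range of $A^T$. Thus $(\mu^{k+1}-\mu^k)^Tg(x)$ is constant on $F$.

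At $x=x^{k+1}$ its value is $\rho_k(V^{k+1})^Tg(x^{k+1})$. For each $i$, either $g_i(x^{k+1})=V_i^{k+1}$ or $g_i(x^{k+1})<V_i^{k+1}\le0$. Hence

$$\rho_k\|V^{k+1}\|^2\le(\mu^{k+1}-\mu^k)^Tg(x)\qquad\text{for all }x\in F,\ k\ge k_1. \tag{10}$$

For a feasible $x$, the sums of the right sides telescope and are at most $-(\mu^{k_1})^Tg(x)$. So $V^k\to0$. Since $g(x^k)\le V^k$, the sequence $\{x^k\}$ is bounded and a subsequence converges to a feasible point $\bar x$.

Take $k\ge k_1$ so far along this subsequence that $g_i(x^k)<V_i^k$ whenever $g_i(\bar x)<0$. By (9), $(\mu^k)^Tg(\bar x)=0$, and (10) gives

$$\rho_k\|V^{k+1}\|^2\le(\mu^{k+1})^Tg(\bar x)\le0.$$

Thus $V^{k+1}=0$. By (9) and (4), the stopping test is then met, a contradiction. □

In the strictly convex case, [6] argues that identification of the active constraints is plausible for the hybrid method, but leaves it as an assumption. The next result dispenses with it. Inequality (11) is the standard monotonicity estimate for multiplier methods [14], and the alternative on $\{\rho_k\}$ is standard for safeguarded methods [1, 5].

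**Theorem 4.** *Let $Q$ be positive definite and let Algorithm 1 use the hybrid rule with $\mu_{\max}<\infty$. Suppose that Assumption 1 holds, that $x^*$ is strictly complementary, and that all sufficiently late iterations are exact. Then $x^k=x^*$ for all large $k$.*

*Proof.* We may assume that the algorithm does not stop. Throughout, $k$ is large.

We first show that $x^k\to x^*$. Put $e=x^{k+1}-x^*$. Subtract the first equation of (2) from (4) and multiply by $e^T$. Using $Ae=0$, complementarity at $x^*$ and (9), we obtain

$$e^TQe=(\mu^*-\nu^{k+1})^T\big(g(x^{k+1})-g(x^*)\big)\le(\mu^*-\nu^{k+1})^TV^{k+1}.$$

Since $\nu^{k+1}=\mu^k+\rho_kV^{k+1}$ and $\{\mu^k\}$ is bounded, there is a constant $C$ such that

$$e^TQe+\rho_k\|V^{k+1}\|^2\le C\|V^{k+1}\|. \tag{11}$$

If $\rho_k\to\infty$, then (11) gives $V^k\to0$. Otherwise $\rho_k$ is eventually constant, and Step 4 gives $V^k\to0$. In both cases (11) yields $x^k\to x^*$.

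Next we show that $\alpha^k(x^{k+1})=I$. For $i\notin I$ we have $g_i(x^{k+1})\to g_i(x^*)<0$ and $V_i^{k+1}\to0$, which forces $\mu_i^k/\rho_k\to0$. Hence both $\alpha^k(x^k)$ and $\alpha^k(x^{k+1})$ are contained in $I$. Then (7) applies, and the injectivity of $Z^T$ gives $\nu^k\to\mu^*$. As $\mu_I^*>0$, it follows that $\alpha^k(x^{k+1})=I$. So Lemma 1 applies to every late iteration.

The second-order update is used infinitely often. If it were not, then eventually $\mu^k=\nu^k$, because $\nu^k\to\mu^*<\mu_{\max}$. For $i\in I$ we would get

$$\rho_{k-1}g_i(x^k)=\mu_i^k-\mu_i^{k-1}\to0.$$

Since $\rho_k\le10\rho_{k-1}$, this implies $\mu_i^k+\rho_kg_i(x^k)\to\mu_i^*>0$. Then $\alpha^k(x^k)=I$ for all large $k$, and the hybrid rule would select the second-order update, a contradiction.

By Lemma 1(a), therefore, $\mu_I^k=\mu_I^*$ for arbitrarily large $k$. For such a $k$, Lemma 1(b) gives $x^{k+1}=x^*$. Either update then gives $\mu_I^{k+1}=\mu_I^*$: the first-order one because $g_I(x^*)=0$, and the second-order one by Lemma 1(a). Induction completes the proof. □

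## 5 Conclusions

Under the hypotheses of [6], finite convergence is a consequence of equation (7). Once the inactive bounds have dropped out, the appropriate update returns the exact multipliers of the active constraints, and the next subproblem returns a solution. The size of the penalty parameter plays no part in this.

All our results assume, as the finite convergence theorems of [6] do, that the late subproblems are solved exactly. We have not studied the inner solver. Our proof of Theorem 4 also uses regularity and strict complementarity, and we do not know whether the hybrid method converges finitely without them.

## References

[1] Andreani, R., Birgin, E.G., Martínez, J.M., Schuverdt, M.L.: On augmented Lagrangian methods with general lower-level constraints. SIAM J. Optim. **18**, 1286–1309 (2008)

[2] Bertsekas, D.P.: Necessary and sufficient conditions for a penalty method to be exact. Math. Program. **9**, 87–99 (1975)

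[3] Bertsekas, D.P.: On the convergence properties of second-order multiplier methods. J. Optim. Theory Appl. **25**(3), 443–449 (1978)

[4] Bertsekas, D.P.: Convex Optimization Algorithms. Athena Scientific, Belmont, Mass. (2015)

[5] Birgin, E.G., Martínez, J.M.: Practical Augmented Lagrangian Methods for Constrained Optimization. SIAM, Philadelphia (2014)

[6] Bueno, L.F., Haeser, G., Santos, L.-R.: Towards an efficient augmented Lagrangian method for convex quadratic programming. Comput. Optim. Appl. **76**(3), 767–800 (2020). Statement numbers refer to the version of December 10, 2019

[7] Buys, J.D.: Dual algorithms for constrained optimization problems. Ph.D. thesis, University of Leiden (1972)

[8] Chen, L., Zhu, J., Zhao, X.: A unified convergence analysis of a second-order method of multipliers for nonlinear conic programming. arXiv:2109.14786 (2021)

[9] Ferris, M.C.: Finite termination of the proximal point algorithm. Math. Program. **50**, 359–366 (1991)

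[10] Li, X., Sun, D., Toh, K.-C.: An asymptotically superlinearly convergent semismooth Newton augmented Lagrangian method for linear programming. arXiv:1903.09546 (2019)

[11] Luque, F.J.: Asymptotic convergence analysis of the proximal point algorithm. SIAM J. Control Optim. **22**, 277–293 (1984)

[12] Polyak, B.T., Tretyakov, N.V.: An iterative method for linear programming and its economic interpretation. Matekon **10**, 81–100 (1974)

[13] Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**(5), 877–898 (1976)

[14] Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. **1**(2), 97–116 (1976)

[15] Tapia, R.A.: Diagonalized multiplier methods and quasi-Newton methods for constrained optimization. J. Optim. Theory Appl. **22**, 135–194 (1977)

[16] Yin, W., Osher, S., Goldfarb, D., Darbon, J.: Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. SIAM J. Imaging Sci. **1**, 143–168 (2008)

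[17] Yuan, Y.X.: Analysis on a superlinearly convergent augmented Lagrangian method. Acta Math. Sin. (Engl. Ser.) **30**(1), 1–10 (2014)
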